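# A stretched-exponential threshold for pooling in the identification of curve shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vocalization studies sort thousands of noisy frequency contours into classes such as upward, chevron and complex, and report the percentage in each class. One may hope that these percentages remain estimable when the contours are too noisy to be classified one at a time. The question is studied for $N$ independent curves drawn from an arbitrary distribution on a known Hölder ball of smoothness $r>2$. Each curve is observed at $n$ equally spaced points with Gaussian errors of known variance, and the slopes that decide its class have size at least $\rho$. A single curve can be classified when $\rho$ is a large multiple of $(\log n/n)^{(r-1)/(2r+1)}$. It is shown that, for every fixed $a<1/(4r+2)$ and large $n$, at a small enough multiple even $\exp(n^a)$ curves cannot distinguish a population that is 99% upward from one that is 99% complex. The exponent $1/(4r+2)$ is sharp: for any larger $a$, a pooled estimator succeeds at a polynomially smaller $\rho$. The smallest workable $\rho$ is determined for all $N\ge25$, up to powers of $\log n$.

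**Keywords:** Approximate degree; Curve classification; Minimax lower bound; Moment matching; Shape identification

## 1. Introduction

Functional data are often summarized by shape. Motivated by the songs of mice, Gao et al. (2020) developed a penalized spline that estimates a frequency contour and also identifies the signs of its first two derivatives. Their theory concerns one fixed curve, but their scientific conclusions concern a population. The smooth contours among 6273 syllables were sorted into the classes upward, downward, chevron, reverse chevron, wave and complex, and two genotypes were compared through the resulting percentages. It is natural to ask how much could be gained by aiming at the percentages directly. Thousands of contours might reveal how common a weak reversal is, even if it cannot be seen in any one of them.

For a single curve the limit is well understood. With $n$ observations and smoothness $r$, a wrong-signed slope at an unknown location is detectable at the order
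$$\rho_n=(\log n/n)^{(r-1)/(2r+1)};$$
see Dümbgen and Spokoiny (2001) and Baraud et al. (2005). Davies et al. (2009) give related guarantees for detecting peaks. Lower bounds for one curve do not settle the population question, because pooling often helps. It helps for the mean function (Cai and Yuan, 2011), and for the distribution of a scalar parameter measured with error (Carroll and Hall, 1988; Vinayak et al., 2019; Lee and Kennedy, 2026).

The closest earlier work that we know is on noisy population recovery, a problem originating with Dvir et al. (2012). There one estimates the probability of a given $k$-bit string from samples whose bits have been flipped at random. At a fixed noise level and accuracy, the sample complexity is $\exp\{\Theta(k^{1/3})\}$ (Polyanskiy et al., 2017; De et al., 2017). A curve cut into $k$ cells resembles such a string. However, the state of a cell is continuous, and the cells can be taken at any scale. Both features matter: the critical exponent below is the square root of the number of cells, and the relevant scale changes with $N$.

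We work with Gaussian errors of known variance, an equally spaced design, and arbitrary populations on a known Hölder ball with $r>2$. There are three findings. First, for $25\le N\le\exp(n^a)$ with fixed $a<1/(4r+2)$, the smallest slope at which the percentages can be estimated has exactly the order $\rho_n$. In this range no method improves on classifying and counting by more than a constant factor. The lower bound also holds for random designs. Second, the exponent $1/(4r+2)$ cannot be increased, since beyond it a pooled estimator gains a power of $n$. Third, we find the critical slope for every larger $N$, up to powers of $\log n$.

Several of our tools are borrowed. Moment-matching priors are due to Lepski et al. (1999), and we use them in the forms developed by Cai and Low (2011) and Wu and Yang (2019). The square root comes from the approximate degree of the OR function (Nisan and Szegedy, 1994). Our two-stage prior is a statistical version of the composition of dual polynomials (Sherstov, 2013; Bun and Thaler, 2015); see also Bogdanov et al. (2016). The pooled estimator uses decomposition into conjunctions, as in Sherstov (2020), and the complex-noise device of Stefanski (1989). Square-root bounds for general pattern problems of this kind appear in Aaronson et al. (2019).

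Section 2 sets up the model and the estimators, and Section 3 states the results. Section 4 describes the populations behind the lower bounds, and Section 5 discusses limitations. Proofs are in Appendix A.

## 2. Estimation of shape proportions

### 2.1. The model and the shape classes

Let $f_1,\dots,f_N$ be independent random curves on $[0,1]$ with a common unknown distribution $\Pi$. We observe
$$Y_{hi}=f_h(x_i)+\varepsilon_{hi},\qquad h=1,\dots,N,\quad i=1,\dots,n,\tag{1}$$
and write $Y_h=(Y_{h1},\dots,Y_{hn})$. Let $d=\lceil r\rceil-1$. The Hölder ball $\mathcal H$ consists of the $f$ with $\max_{0\le i\le d}\|f^{(i)}\|_\infty\le L$ and $|f^{(d)}(x)-f^{(d)}(x')|\le L|x-x'|^{r-d}$.

For $t\ge0$, call an alternating string of signs *$t$-visible* in a function $g$ if $g$ takes these signs, in order, at points where $g\neq0$ and $|g|\ge t$. If a string of length four is $t$-visible, let $\mathrm{cl}_t(g)$ be "complex". Otherwise there is a unique longest $t$-visible string, and it defines $\mathrm{cl}_t(g)$ as follows.

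| String | empty | $+$ | $-$ | $+-$ | $-+$ | length three |
|---|---|---|---|---|---|---|
| Class | flat | upward | downward | chevron | reverse chevron | wave |

The shape of $f$ is $\mathrm{cl}_0(f')$. Apart from the constant curves, which we call flat, this is the rule applied to the fitted curves in Gao et al. (2020, Section 5).

We say that $f$ has *margin* $\rho$ if $\mathrm{cl}_\rho(f')=\mathrm{cl}_0(f')$, so that slopes of size at least $\rho$ already decide its class. Every continuously differentiable curve has some positive margin. If $f$ has margin $\rho$, then
$$\|g-f'\|_\infty<\rho/2\quad\Longrightarrow\quad \mathrm{cl}_{\rho/2}(g)=\mathrm{cl}_0(f').\tag{2}$$
Indeed, a string that is $\rho$-visible in $f'$ is $\rho/2$-visible in $g$, and a string that is $\rho/2$-visible in $g$ is $0$-visible in $f'$.

Let $\mathcal P(\rho)$ be the set of distributions on the curves in $\mathcal H$ with margin $\rho$. For each of the seven classes $s$, let $\pi_s(\Pi)$ be its probability. The minimax risk and the critical margin are
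$$R(n,N,\rho)=\inf_{\hat\pi}\sup_{\Pi\in\mathcal P(\rho)}E\max_s|\hat\pi_s-\pi_s(\Pi)|,\qquad \rho^*(n,N)=\inf\{\rho:R(n,N,\rho)\le1/4\}.$$
Guessing $1/2$ for every class has risk at most $1/2$, so a risk near $1/2$ means that the data are useless.

### 2.2. The counting estimator

Divide $[0,1]$ into cells $I_j=((j-1)/k,j/k]$, $j=1,\dots,k$, with $0$ added to $I_1$. For an interval $B$ and $y\in\mathbb R^n$, let $P_By$ be the least squares polynomial of degree $d$ fitted to the points $(x_i,y_i)$ with $x_i\in B$. We identify a curve with its vector of values at the design points when convenient.

Take $k=\lceil(n/\log n)^{1/(2r+1)}\rceil$, and let $\hat g_h=(P_{I_j}Y_h)'$ on $I_j$. The counting estimator of $\pi_s$ is the fraction of curves with $\mathrm{cl}_{\rho/2}(\hat g_h)=s$.

### 2.3. The pooled estimator

The pooled estimator classifies no individual curve. It approximates the indicator of each class by a polynomial in the values of $f$, and estimates that polynomial without bias. It depends on $\rho$ and on the number of cells $k$, and uses Lemmas 1, 5 and 6 of the Appendix.

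*Step 1: coordinates.* Halve each cell repeatedly, so that the intervals at level $l$ have length $(2^lk)^{-1}$. Stop at the first level $l_*\ge0$ with $C_*(2^{l_*}k)^{1-r}\le\rho/4$, where $C_*$ is the constant in Lemma 1. For an interval $B$ at level $0$, put $g_B=(P_By)'$. At higher levels put $g_B=(P_By-P_{B^+}y)'$, where $B^+$ is the parent of $B$. On a last-level interval $B$, the sum of these polynomials over $B$ and its ancestors is $(P_By)'$.

Expand $g_B$ in powers of $(x-\inf B)/|B|$. Its $d$ coefficients are linear functionals $\Lambda(y)$, which we call the coordinates of the cell. By Lemma 1, there is a constant $C$ such that, for $f\in\mathcal H$,
$$|\Lambda(f)|\le A_\Lambda/2,\qquad |\Lambda(y)|\le C(n|B|^3)^{-1/2}\|y\|_2,\tag{3}$$
where $A_\Lambda=C$ at level $0$ and $A_\Lambda=C|B|^{r-1}$ at higher levels.

*Step 2: labels.* Put $\tau=\rho/\{8d(l_*+1)\}$. For each $\Lambda$, take the polynomials $\chi_v^\Lambda$ of Lemma 5 with $t=\min(1,\tau/A_\Lambda)$. Choose an index $v_\Lambda$ for every coordinate of cell $j$, and replace $\Lambda(y)$ by $A_\Lambda v_\Lambda$ in the sums of Step 1. This gives a piecewise polynomial on $I_j$. Its *label* consists of the first four signs, or all of them if there are fewer, of its longest $\rho/2$-visible string. For each of the nine possible labels $b$, define
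$$q_{jb}(y)=\sum_{(v_\Lambda)\text{ with label }b}\ \prod_{\Lambda}\chi^\Lambda_{v_\Lambda}\{\Lambda(y)/A_\Lambda\}.\tag{4}$$
These polynomials depend only on the observations in $I_j$, and $\sum_bq_{jb}\equiv1$.

*Step 3: combining the cells.* The labels $\mathbf b=(b_1,\dots,b_k)$ determine the class $\mathrm{cl}_{\rho/2}$ of the assembled function on $[0,1]$; call it $\mathrm{cl}(\mathbf b)$. Let $G_s$ be the approximation to $1\{\mathrm{cl}(\mathbf b)=s\}$ in Lemma 6, and put
$$F_s(y)=\sum_{\mathbf b}G_s(\mathbf b)\prod_{j=1}^kq_{jb_j}(y).$$

*Step 4: averaging.* With $\sigma^2$ the error variance, $\xi\sim N(0,I_n)$ and $\mathrm i^2=-1$, let
$$U_s(y)=E_\xi F_s(y+\mathrm i\sigma\xi),\qquad \hat\pi_s=N^{-1}\sum_{h=1}^NU_s(Y_h).\tag{5}$$

## 3. Asymptotic properties

We use the following conditions. For $2<r\le3$, C3 is a uniform version of the smoothness condition of Gao et al. (2020), with their $\nu$ equal to $r-2$.

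- **C1.** The errors are independent $N(0,\sigma^2)$ variables, independent of the curves, and $\sigma>0$ is known.
- **C2.** The design points are $x_i=i/n$.
- **C3.** The curves lie in $\mathcal H$, where $r>2$ and $L>0$ are known.

Constants, and the meaning of "large $n$", may depend on $r$, $L$, $\sigma$ and on the fixed numbers $a$ and $\epsilon$ when these appear. They never depend on $N$. Put $a_*=1/(4r+2)$.

For $\epsilon\in(0,1/2)$, call a margin $\rho$ *$\epsilon$-unresolved at $(n,N)$* if there are $\Pi_0,\Pi_1\in\mathcal P(\rho)$ such that
$$\pi_{\rm upward}(\Pi_0)\ge1-\epsilon,\qquad \pi_{\rm complex}(\Pi_1)\ge1-\epsilon,$$
and the two laws of the full data (1) are within total variation distance $\epsilon$. Le Cam's two-point inequality then gives $R(n,N,\rho)\ge(1-2\epsilon)(1-\epsilon)/2$.

**Theorem 1.** *Assume C1–C3.*

*(I) There is a constant $C_1$ such that, for large $n$, all $N$ and all $\rho\ge C_1\rho_n$, the counting estimator has risk at most $n^{-1}+N^{-1/2}$ over $\mathcal P(\rho)$.*

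*(II) For every $a\in(0,a_*)$ there is $c_a>0$ with the following property. For every $\epsilon\in(0,1/2)$ and large $n$, the margin $c_a\rho_n$ is $\epsilon$-unresolved at $(n,N)$ for all $N\le\exp(n^a)$. This remains true if C2 is replaced by independent random design points with a bounded density, independent of the curves and errors; $c_a$ then also depends on the bound.*

Part (I) is the familiar single-curve bound and is included for comparison. With part (II), it shows that $\rho^*(n,N)$ has the exact order $\rho_n$ whenever $25\le N\le\exp(n^a)$. Lowering the margin by a constant factor thus raises the required number of curves from a constant to more than $\exp(n^a)$.

For larger samples, put
$$\lambda=\min\{\log N,\ n^{r-1}\},\qquad \rho_{n,N}=\lambda^{-1}\min\{1,\lambda/n\}^{(2r-3)/(4r+1)}.$$

**Theorem 2.** *Assume C1–C3 and $\log N\ge n^{a_*}$.*

*(I) There is a constant $C_2$ such that, for large $n$ and $\rho\ge C_2\rho_{n,N}(\log n)^5$, we have $R(n,N,\rho)\le14n^{-1}+7N^{-1/4}$.*

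*(II) For every $\epsilon\in(0,1/2)$ there is $c_\epsilon>0$ such that, for large $n$, the margin $c_\epsilon\rho_{n,N}(\log n)^{-2}$ is $\epsilon$-unresolved at $(n,N)$.*

At $\log N=n^{a_*}$ we have $\rho_{n,N}=n^{-(r-1)/(2r+1)}$. If $\log N\ge n^a$ with $a>a_*$, then $\rho_{n,N}$ is smaller by a power of $n$. Hence the range of $a$ in Theorem 1(II) cannot be extended beyond $a_*$. Since $R$ is nonincreasing in $N$, the two theorems give Table 1.

**Table 1.** The critical margin under C1–C3, for $N\ge25$ and large $n$, up to powers of $\log n$.

| Number of curves | $\rho^*(n,N)$ |
|---|---|
| $\log N\le n^{1/(4r+2)}$ | $n^{-(r-1)/(2r+1)}$ |
| $n^{1/(4r+2)}\le\log N\le n$ | $n^{-(2r-3)/(4r+1)}(\log N)^{-(2r+4)/(4r+1)}$ |
| $n\le\log N\le n^{r-1}$ | $1/\log N$ |
| $\log N\ge n^{r-1}$ | $n^{-(r-1)}$ |

## 4. Two populations that cannot be told apart

Fix an infinitely differentiable unimodal $\psi\ge0$ with support in $(0,1/2)$ and maximum $1$. Let $\varphi(x)=\int_0^x\{\psi(t)-\psi(t-1/2)\}\,dt$, which has support in $(0,1)$. For $\theta\in[-1,1]^k$, define
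$$f_\theta(x)=u\Big\{x-\frac1k\sum_{j=1}^k(1+\theta_j)\varphi(kx-j+1)\Big\},\qquad u=\beta k^{1-r}.\tag{6}$$
We have $\|f_\theta\|_\infty\le C\beta$ and $\|f_\theta^{(i)}\|_\infty\le C\beta k^{i-r}$ for $1\le i\le d+1$. Thus $f_\theta\in\mathcal H$ for all $k$ and $\theta$ once $\beta=\beta(r,L)$ is small, and we fix such a $\beta$.

Let $0<\delta\le1$. If $\theta_j\le-\delta$, then $f_\theta'\ge u\delta$ on $I_j$. If $\theta_j\ge\delta$, then $f'_\theta$ equals $u$ at both ends of $I_j$, is negative on exactly one subinterval, and has minimum at most $-u\delta$. In that case we say that the cell has a *dip*. If all $|\theta_j|\ge\delta$, then $f_\theta$ has margin $u\delta$. It is upward when there is no dip and complex when there are two or more.

We draw $\theta$ in two stages. For $e=0,1$, the population $\Pi_e$ is the law of $f_\theta$ when
$$p\sim\alpha_e,\qquad \theta_1,\dots,\theta_k\mid p\ \text{ are independent with law }(1-p)\mu_0+p\mu_1.\tag{7}$$
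The law $\mu_0$ almost never produces a dip, while $\mu_1$ produces one with probability at least $\eta$. They share their moments of order below $K$, which makes them exponentially hard in $K$ to distinguish in one cell.

The law $\alpha_0$ is nearly concentrated at $p=0$, while $\alpha_1$ keeps $p$ large enough to produce several dips. They share $D$ moments, where $D+1$ is of order $\sqrt{k\eta}$. Any $D$ cells therefore have the same joint law in the two populations.

These effects multiply. Lemma 4 shows that the data from one curve separate the populations by at most $\exp(-cK\sqrt{k\eta})$ in total variation. Choosing $k$, $K$ and $\delta$ gives both lower bounds.

## 5. Conclusion and discussion

For arbitrary populations on a Hölder ball, estimating shape percentages needs the same order of signal as classifying the individual curves, unless the number of curves is stretched-exponential in $n$. At $r=3$, the largest smoothness exploited by Gao et al. (2020), the critical slope is $(\log n/n)^{2/7}$ and the threshold exponent is $1/14$. Below the threshold, a worst-case gain of more than a constant factor must come from more measurements per curve or from further assumptions on the population.

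The results are asymptotic and concern the worst case. They do not imply that the percentages reported for the mouse data are inaccurate. The pooled estimator serves to show that the lower bounds are sharp, and we make no claim about its computational cost. It relies on Gaussian errors and on known $\sigma$, $r$ and $L$. The logarithmic gap in Theorem 2 remains open, and we have not treated classes defined by the second derivative.

## Appendix A. Proof of Theorems 1–2

### A.1. Notations

The letters $C$ and $c$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants. For a signed measure $\omega$, $\omega^\pm$ are its positive and negative parts, and $\|\omega\|$ is the sum of their masses. The unit mass at $x$ is $\mathbf 1_x$.

Let $T_\ell$ be the Chebyshev polynomial of degree $\ell$. For $0<\gamma\le1/4$, put $T_{\ell,\gamma}(x)=T_\ell\{(1+\gamma-2x)/(1-\gamma)\}$. Then $|T_{\ell,\gamma}|\le1$ on $[\gamma,1]$, and
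$$\cosh(2\ell\sqrt\gamma)\le T_{\ell,\gamma}(0)=\cosh(2\ell\operatorname{artanh}\sqrt\gamma)\le\cosh(3\ell\sqrt\gamma).\tag{A.1}$$
For the curves (6), let
$$M_j^2=\frac{u^2}{\sigma^2k^2}\sum_{x_i\in I_j}\varphi(kx_i-j+1)^2,\qquad M=\max_jM_j.$$
If each cell contains at most a constant multiple of $n/k$ design points, as it does under C2 for $k\le n$, then
$$M^2\le Cnk^{-(2r+1)}.\tag{A.2}$$

### A.2. Some useful lemmas

Lemmas 1 and 2 are standard. Lemmas 3 and 4 give the lower bounds, and Lemmas 5–7 analyze the pooled estimator. All are proved in Section A.5.

**Lemma 1.** *Under C2 and C3 there are constants $C_0$ and $C_*$ such that, if $n|B|\ge C_0$ and $f\in\mathcal H$,*
$$\sup_B|(P_By)'|\le C_*(n|B|^3)^{-1/2}\Big(\sum_{x_i\in B}y_i^2\Big)^{1/2},\qquad \sup_B|(P_Bf)'-f'|\le C_*|B|^{r-1}.$$

**Lemma 2.** *For an integer $\ell\ge0$ and $0<\gamma\le1/4$, there is a finitely supported signed measure $\omega$ on $[\gamma,1]$ with $\|\omega\|\le\cosh(3\ell\sqrt\gamma)$ such that $\int P\,d\omega=P(0)$ for all polynomials $P$ of degree at most $\ell$.*

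**Lemma 3.** *In each case below there are probability measures $\mu_0,\mu_1$ on $[-1,-\delta]\cup[\delta,1]$ with equal moments of all orders below the integer $K\ge2$, and with the stated bounds.*

*(i) If $0<\delta\le1/8$, then $\mu_0[\delta,1]=0$ and $\mu_1[\delta,1]\ge\exp(-5K\sqrt\delta)$.*

*(ii) If $K$ is even, $\ell\le K$ is a positive integer with $6K2^{-\ell}\le1$, and $\delta=1/(256K\ell)$, then $\mu_0[\delta,1]\le6K2^{-\ell}$ and $\mu_1[\delta,1]\ge1/3$.*

**Lemma 4.** *Assume C1. For $\epsilon\in(0,1/2)$ there are constants $B_\epsilon,b_\epsilon>0$ with the following property. Let $\mu_0,\mu_1$ be probability measures on $[-1,-\delta]\cup[\delta,1]$ with equal moments of orders below $K$, and suppose that*
$$\mu_0[\delta,1]\le\frac{\epsilon}{2k},\qquad \mu_1[\delta,1]\ge\eta\ge\frac{4B_\epsilon}{k}.$$
*Then there are $\Pi_0,\Pi_1\in\mathcal P(u\delta)$ with $\pi_{\rm upward}(\Pi_0)\ge1-\epsilon$ and $\pi_{\rm complex}(\Pi_1)\ge1-\epsilon$. For every fixed design with $K\ge\max(55M^2,2\log k,2)$, the two laws of the data from one curve are within total variation distance $\exp(-b_\epsilon K\sqrt{k\eta})$.*

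**Lemma 5.** *For $0<t\le1$ and $n\ge2$, there are a finite set $V\subset[-1,1]$ and polynomials $\chi_v$, $v\in V$, of degree at most $D\le Ct^{-1}\log(n/t)$ with the following properties. They sum to one and are nonnegative on $[-1,1]$, and $\sum_{|v-x|>t}\chi_v(x)\le n^{-3}$ for $x\in[-1,1]$. For real $|x|\le1/2$ and complex $z$,*
$$\sum_v|\chi_v(x+z)|\le\min\{e^{2|z|},\,2+2|z|\}^D.\tag{A.3}$$

**Lemma 6.** *Let $k\le n$ and $n\ge2$. For each class $s$ there is a function*
$$G_s(\mathbf b)=\sum_{J\subset\{1,\dots,k\},\ |J|\le D}G_{sJ}\{(b_j)_{j\in J}\},\qquad D\le C\sqrt k\log n,\quad |G_{sJ}|\le2^{|J|+1},$$
*such that $|G_s(\mathbf b)-1\{\mathrm{cl}(\mathbf b)=s\}|\le1/n$ for all $\mathbf b$.*

**Lemma 7.** *Assume C1–C3. There is a constant $C$ such that the following holds for large $n$, $k\le\sqrt n$ and $Cn^{1-r}\le\rho\le1$. If $Y$ is the data vector from a curve $f\in\mathcal H$ with margin $\rho$, then*
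$$|EU_s(Y)-1\{\mathrm{cl}_0(f')=s\}|\le2/n,\qquad \log EU_s(Y)^2\le C\sqrt k(\log n)^5\,\Gamma,$$
*where $\Gamma=1+k^{1-r}/\rho+\min\{k^3/(n\rho^2),\,1/\rho\}$.*

### A.3. Proof of Theorem 1

In both parts, $k=\lceil(n/\log n)^{1/(2r+1)}\rceil$.

**(I)** The projection of the errors in one cell onto the polynomials of degree $d$ has squared norm distributed as $\sigma^2\chi^2_{d+1}$. With probability at least $1-1/n$, this is at most $C\log n$ in all $k$ cells of a given curve. Applying Lemma 1 to the projected errors and to $f_h$ then gives
$$\|\hat g_h-f_h'\|_\infty\le Ck^{1-r}+C(k^3\log n/n)^{1/2}\le C\rho_n.$$
By (2), for large $C_1$ each curve is misclassified with probability at most $1/n$. The vector of true class frequencies among $f_1,\dots,f_N$ has expected Euclidean distance at most $N^{-1/2}$ from $(\pi_s)$. Adding the two errors proves the claim.

**(II)** By (A.2), $M^2\le C\log n$. Choose $C_3\ge1$ so that $K=\lceil C_3\log n\rceil\ge\max(55M^2,2\log k,2)$, and put
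$$\delta=\min\Big\{\frac18,\ \Big(\frac{a_*-a}{10C_3}\Big)^2\Big\}.$$
Lemma 3(i) gives $\mu_0,\mu_1$ with $\mu_0[\delta,1]=0$ and
$$\eta=\exp(-5K\sqrt\delta)\ge n^{-10C_3\sqrt\delta}\ge n^{-(a_*-a)}.$$
Since $\sqrt k\ge(n/\log n)^{a_*}$ and $K\ge\log n$, we have $k\eta\to\infty$ and $K\sqrt{k\eta}\ge n^{(a_*+a)/2}$.

Lemma 4 therefore applies for large $n$. Its populations have margin $u\delta\ge2^{1-r}\beta\delta\rho_n$, so we may take $c_a=2^{1-r}\beta\delta$. Total variation is subadditive over independent curves. For $N\le\exp(n^a)$, the distance between the laws of the full data is thus at most
$$\exp\{n^a-b_\epsilon n^{(a_*+a)/2}\}\to0.$$

Now let the design be random, with density bounded by $c_2$. By Chernoff's inequality, the probability that some cell of some curve contains more than $6c_2n/k$ points is at most $Nk2^{-6c_2n/k}$. This tends to zero uniformly in $N\le\exp(n^a)$, because $n/k\ge\sqrt n$ for large $n$. Outside this event, (A.2) holds for every curve. The design has the same law under both populations, and the populations do not depend on it. Conditioning on the design completes the proof. ∎

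### A.4. Proof of Theorem 2

Put
$$k_*=\lceil(n/\lambda)^{2/(4r+1)}\rceil,\qquad m=\lambda/\sqrt{k_*}.$$
Since $n^{a_*}\le\lambda\le n^{r-1}$, direct calculation gives
$$k_*\le2n^{1/(2r+1)},\qquad 2^{-1/2}\le m\le n^{r-1},\qquad \rho_{n,N}\asymp k_*^{1-r}/m,\qquad nk_*^{-(2r+1)}\le m.\tag{A.4}$$
If $\lambda<n$, then also $nk_*^{-(2r+1)}\asymp m$. If $\lambda\ge n$, then $k_*=1$.

**(I)** The sets $\mathcal P(\rho)$ decrease in $\rho$, so it is enough to take $\rho=C_2\rho_{n,N}(\log n)^5$, with $C_2\ge1$. This value is in the range of Lemma 7 for large $n$, because $n^{1-r}\le\rho_{n,N}\le n^{-(r-1)/(2r+1)}$. Let $C_4$ be a large constant.

Suppose first that $m\ge C_4(\log n)^5$. Use the pooled estimator with $k=k_*$. By (A.4),
$$k^{1-r}/\rho\le Cm/\{C_2(\log n)^5\}.$$
If $\lambda\ge n$, the minimum in $\Gamma$ is at most $1/\rho=k^{1-r}/\rho$. If $\lambda<n$, it is at most
$$\frac{k^3}{n\rho^2}=\frac{(k^{1-r}/\rho)^2}{nk^{-(2r+1)}}\le\frac{Cm}{C_2^2(\log n)^{10}}.$$
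Since $m\sqrt k=\lambda$, Lemma 7 yields
$$\log EU_s(Y)^2\le C\lambda(C_4^{-1}+C_2^{-1})\le\tfrac12\log N$$
once $C_2$ and $C_4$ are large. This holds for each curve, and hence after averaging over $\Pi$. Therefore $E|\hat\pi_s-\pi_s|\le2/n+N^{-1/4}$. Summing over the seven classes gives the bound.

Suppose next that $m<C_4(\log n)^5$. Then $\lambda=m\sqrt{k_*}<n$ for large $n$, so $k_*\asymp(n/m)^{1/(2r+1)}$ and
$$\rho_{n,N}\asymp n^{-(r-1)/(2r+1)}m^{-(r+2)/(2r+1)}\ge cn^{-(r-1)/(2r+1)}(\log n)^{-4}.$$
Here we used $(r+2)/(2r+1)<4/5$. It follows that $\rho\ge C_1\rho_n$ for large $n$, and Theorem 1(I) applies.

**(II)** Suppose first that $\log N\le n^{r-1}$, so that $\lambda=\log N$. Take
$$k=\max\{k_*,\lceil12B_\epsilon\rceil\},\qquad \ell=\lceil(r+3)\log_2n\rceil.$$
Let $K$ be the least even integer above $C_5(m+\log n)$, where $C_5$ is a large constant depending on $\epsilon$. By (A.2) and (A.4), $M^2\le Cm$. Hence $K\ge\max(55M^2,2\log k,2,\ell)$ for large $C_5$. For large $n$ we also have $6K2^{-\ell}\le n^{-2}\le\epsilon/(2k)$.

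Lemma 3(ii) and Lemma 4 now apply with $\eta=1/3$. The resulting populations have margin
$$u\delta=\frac{\beta k^{1-r}}{256K\ell}\ge\frac{c\,k_*^{1-r}}{m(\log n)^2}\ge\frac{c_\epsilon\rho_{n,N}}{(\log n)^2}.$$
Moreover, $K\sqrt k\ge C_5m\sqrt{k_*}=C_5\log N$. For large $C_5$, the total variation distance for $N$ curves is at most
$$N\exp(-b_\epsilon K\sqrt{k/3})\le N^{-1}\le\epsilon.$$

Finally, suppose that $\log N>n^{r-1}$, so that $\rho_{n,N}=n^{1-r}$. Take $k=n$ in (6). The curve with all $\theta_j=-1$ is upward, and the curve with all $\theta_j=1$ is complex. Both have margin $\beta n^{1-r}$, and they agree at every design point. The unit masses at these two curves are the required populations. ∎

### A.5. Proof of Lemmas 1–7

**Proof of Lemma 1.** After $B$ is rescaled to unit length, its design points form a grid of mesh $1/(n|B|)$. The polynomials of degree at most $d$ form a finite-dimensional space. So, when $n|B|$ is large, each such polynomial $P$ satisfies
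$$|B|\sup_B|P'|\le C\Big\{(n|B|)^{-1}\sum_{x_i\in B}P(x_i)^2\Big\}^{1/2}.$$
Least squares is an orthogonal projection, which gives the first bound. For the second, apply the first to $f$ minus its Taylor polynomial of degree $d$ at a point of $B$. This remainder is $O(|B|^r)$ on $B$, and its derivative is $O(|B|^{r-1})$. ∎

**Proof of Lemma 2.** For $\ell=0$, take $\omega=\mathbf 1_1$. Otherwise, let $L_0,\dots,L_\ell$ be the Lagrange basis at the extremal points $z_0<\dots<z_\ell$ of $T_{\ell,\gamma}$ in $[\gamma,1]$, and put $\omega=\sum_iL_i(0)\mathbf 1_{z_i}$. The sign of $L_i(0)$ is $(-1)^i=T_{\ell,\gamma}(z_i)$. Thus $\|\omega\|=T_{\ell,\gamma}(0)$, and (A.1) applies. ∎

**Proof of Lemma 3.** Let $0<t\le1$ and $\delta\le t/8$. Apply Lemma 2 with $\gamma=2\delta/(t+\delta)$, and transport the measure by $x\mapsto\delta-(t+\delta)x$. This gives a signed measure $\omega$ on $[-t,-\delta]$ with
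$$\int P\,d\omega=P(\delta)\quad(\deg P\le\ell),\qquad \|\omega\|\le\cosh\{3\ell\sqrt{2\delta/t}\}.\tag{A.5}$$

(i) Take $t=1$ and $\ell=K$. The positive measures $\omega^+$ and $\mathbf 1_\delta+\omega^-$ have the same moments through order $K$. Their common mass is at most $\|\omega\|\le\exp(5K\sqrt\delta)$. Normalize them to obtain $\mu_0$ and $\mu_1$, respectively.

(ii) Take $t=\ell/(8K)$. Then $\delta/t=1/(32\ell^2)$, so $\|\omega\|\le\cosh(3/4)<2$. The measure $\omega_0=\mathbf 1_\delta-\omega$ is supported in $[-t,t]$, has $\|\omega_0\|\le3$, and annihilates polynomials of degree at most $\ell$. We correct it so that it annihilates all degrees below $K$.

Chebyshev's differential equation gives $T_l^{(i+2)}(0)=(i^2-l^2)T_l^{(i)}(0)$, and hence $|T_l^{(i)}(0)|\le l^i$. For $l<K$, Taylor expansion therefore yields
$$\Big|\int T_l\,d\omega_0\Big|\le3\sum_{i>\ell}\frac{(Kt)^i}{i!}\le3\cdot4^{-\ell}e^{4Kt}=3\cdot4^{-\ell}e^{\ell/2}\le3\cdot2^{-\ell}.$$
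Let $z_1,\dots,z_K$ be the zeros of $T_K$. As $K$ is even, $|z_i|\ge\sin\{\pi/(2K)\}\ge1/K\ge\delta$. The Lagrange basis at these points is
$$L_i=K^{-1}\Big\{1+2\sum_{l=1}^{K-1}T_l(z_i)T_l\Big\}.$$
Put $\omega_1=\sum_i(\int L_i\,d\omega_0)\mathbf 1_{z_i}$. It has the same moments of order below $K$ as $\omega_0$, and $\|\omega_1\|\le6K2^{-\ell}\le1$.

The positive measures
$$\omega^++\omega_1^+\qquad\text{and}\qquad\mathbf 1_\delta+\omega^-+\omega_1^-$$
thus have equal moments of order below $K$. Their common mass lies in $[1,3]$. On $[\delta,1]$, the first has mass at most $\|\omega_1\|$ and the second has mass at least one. Normalize them to obtain $\mu_0$ and $\mu_1$. ∎

**Proof of Lemma 4.** Choose $B_\epsilon\ge2$ with $B_\epsilon/(B_\epsilon-1)^2\le\epsilon$, and $t_\epsilon>0$ with $\cosh(3t_\epsilon)=1+\epsilon$. Put
$$\gamma=B_\epsilon/(k\eta)\le1/4,\qquad D=\lfloor t_\epsilon/\sqrt\gamma\rfloor.$$
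Lemma 2 with $\ell=D$ gives a measure $\omega$ with total mass one and $\|\omega\|\le1+\epsilon$. Normalize $\mathbf 1_0+\omega^-$ and $\omega^+$ to obtain probability measures $\alpha_0$ and $\alpha_1$. They have equal moments through order $D$. The measure $\alpha_1$ is supported in $[\gamma,1]$, and
$$\alpha_0\{0\}=2/(1+\|\omega\|)\ge1-\epsilon/2.$$
Define $\Pi_0$ and $\Pi_1$ by (7). Both belong to $\mathcal P(u\delta)$.

Under $\Pi_0$, the probability of any dip is at most $\epsilon/2+k\mu_0[\delta,1]\le\epsilon$. Under $\Pi_1$, given $p$, the cells have dips independently, each with probability at least $\gamma\eta=B_\epsilon/k$. By Chebyshev's inequality, there are fewer than two dips with probability at most $B_\epsilon/(B_\epsilon-1)^2\le\epsilon$. This proves the claims about the proportions.

Let $Q_{je}$ be the law of the observations in cell $j$ when $\theta_j\sim\mu_e$, and let $\Delta_j=Q_{j1}-Q_{j0}$. In this cell $\theta_j$ shifts a Gaussian vector along a fixed direction, so by sufficiency we may replace the observations by a single $N(M_j\theta_j,1)$ variable. Its likelihood ratio against $N(0,1)$ is $\sum_iH_i(y)(M_j\theta_j)^i/i!$. Here the Hermite polynomials $H_i$ are orthogonal under $N(0,1)$, with squared norms $i!$.

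The moments of $\mu_0$ and $\mu_1$ of order below $K$ cancel, and the others differ by at most $2$. The Cauchy–Schwarz inequality gives
$$\|\Delta_j\|^2\le4\sum_{i\ge K}\frac{M^{2i}}{i!}\le4\exp(-4K+e^4M^2)\le4e^{-3K}\le e^{-2K}.$$

Given $p$, the data from one curve have law $\bigotimes_j(Q_{j0}+p\Delta_j)$. Expanding the product, the difference between the two unconditional laws is
$$\sum_{J\subset\{1,\dots,k\}}\Big\{\int p^{|J|}\,d(\alpha_1-\alpha_0)\Big\}\bigotimes_{j\in J}\Delta_j\ \bigotimes_{j\notin J}Q_{j0}.$$
The coefficient in braces vanishes for $|J|\le D$, and is at most one in absolute value otherwise. Since $ke^{-K}\le e^{-K/2}\le1/2$, the total variation distance is at most
$$\frac12\sum_{i>D}(ke^{-K})^i\le e^{-K(D+1)/2}\le\exp(-b_\epsilon K\sqrt{k\eta}),\qquad b_\epsilon=\frac{t_\epsilon}{2\sqrt{B_\epsilon}}.\qquad∎$$

**Proof of Lemma 5.** We use a Jackson kernel. Let $K=\lceil20/t\rceil$ and $\ell=\lceil\log_4(Kn^3)\rceil$. Let $\Omega$ be the probability density on the circle $[-\pi,\pi]$ proportional to
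$$\Big\{\frac{\sin(Kw/2)}{K\sin(w/2)}\Big\}^{2\ell}.$$
It is an even trigonometric polynomial of degree at most $D=K\ell$. The ratio in braces is at least $2/\pi$ for $|w|\le\pi/K$. It is at most $\pi/10$ in absolute value for $t/2\le|w|\le\pi$. Hence a variable $W$ with density $\Omega$ satisfies
$$P(|W|>t/2)\le K(\pi^2/20)^{2\ell}\le K4^{-\ell}\le n^{-3}.$$

Let $V$ be a finite $t/2$-net of $[-1,1]$. For $x=\cos\phi$, let $\chi_v(x)$ be the probability that $\cos(\phi+W)$ is rounded to the nearest point $v\in V$, with a fixed rule for ties. This probability is the convolution of $\Omega$ with an even function, evaluated at $\phi$. It is therefore an even trigonometric polynomial in $\phi$, and so an algebraic polynomial in $x$, of degree at most $D$. Since $|\cos(\phi+W)-x|\le|W|$, all the properties on $[-1,1]$ follow.

For (A.3) we use Bernstein's bound in the complex plane (DeVore and Lorentz, 1993, Chapter 4). If a complex polynomial $P$ of degree at most $D$ satisfies $|P|\le1$ on $[-1,1]$, then $|P(\zeta)|\le e^{Dy}$, where $y\ge0$ and $2\cosh y=|\zeta-1|+|\zeta+1|$. Apply this at $\zeta=x+z$ to $P=\sum_vc_v\chi_v$, choosing $|c_v|=1$ so that $P(\zeta)=\sum_v|\chi_v(\zeta)|$.

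The triangle inequality gives $e^y\le2\cosh y\le2+2|z|$. Next, $|b+z|\le b+\operatorname{Re}z+|z|^2/(2b)$ for $b>0$. Using this for $|(1+x)+z|$ and $|(1-x)-z|$ gives
$$1+y^2/2\le\cosh y\le1+\frac{|z|^2}{2(1-x^2)}\le1+\tfrac23|z|^2.$$
Thus $y\le2|z|$. ∎

**Proof of Lemma 6.** Read the labels from left to right. The current state is the string obtained by concatenating the labels read so far, merging equal neighbouring signs, and keeping at most the first four signs. The next state is a function of the current state and the next label, and the last state determines $\mathrm{cl}(\mathbf b)$.

A sequence of states is determined by its first sign and by the times, if any, at which its length first reaches at least $1,2,3,4$. There are therefore at most $2(k+1)^4$ sequences. The event that a given sequence occurs has the form $\bigcap_j\{b_j\in\mathcal A_j\}$ for some sets of labels $\mathcal A_j$. Equivalently, it is the event $Z=0$, where $Z=\sum_j1\{b_j\notin\mathcal A_j\}$.

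Put $\gamma=1/(4k)$ and $D=\lceil\sqrt k\log\{4n(k+1)^4\}\rceil$. The quantity $T_{D,\gamma}(\gamma Z)/T_{D,\gamma}(0)$ equals one when $Z=0$. By (A.1), it is at most $2e^{-D/\sqrt k}$ in absolute value when $1\le Z\le k$. Let $G_s$ be the sum of these quantities over the sequences that end in class $s$. Its error is at most $4(k+1)^4e^{-D/\sqrt k}\le1/n$, so $|G_s|\le2$. It is also a sum of functions that each depend on at most $D$ labels.

For $J'\subset\{1,\dots,k\}$, let $\mathbf b^{J'}$ be $\mathbf b$ with the labels outside $J'$ replaced by the empty string. Put
$$G_{sJ}=\sum_{J'\subset J}(-1)^{|J\setminus J'|}G_s(\mathbf b^{J'}).$$
Then $|G_{sJ}|\le2^{|J|+1}$, and $G_s=\sum_JG_{sJ}$ by Möbius inversion. This alternating sum annihilates any function that does not depend on some label in $J$. Hence $G_{sJ}=0$ for $|J|>D$. ∎

**Proof of Lemma 7.** By the definition of $l_*$, a last-level interval has length $1/k$ if $l_*=0$, and at least $c\rho^{1/(r-1)}$ otherwise. Under the assumptions on $k$ and $\rho$, this length is at least $C_0/n$. Thus Lemma 1 applies at all levels, there are at most $n^2$ coordinates in total, and $l_*\le C\log n$. Since $r>2$, we also have
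$$2^{l_*}\le1+C(k^{1-r}/\rho)^{1/(r-1)}\le C(1+k^{1-r}/\rho).\tag{A.6}$$

*Bias.* Write $Y=f+\varepsilon$, and put $z=\varepsilon+\mathrm i\sigma\xi$. The entries of $z$ are independent, and each is invariant in law under rotations of the complex plane. Every nonconstant monomial in $z$ therefore has mean zero. Since $F_s$ is a polynomial, $EU_s(Y)=EF_s(f+z)=F_s(f)$. The statistic $U_s$ is real, because $F_s$ has real coefficients and $\xi$ is symmetric.

Draw the indices $v_\Lambda$ independently, with probabilities $\chi_v^\Lambda\{\Lambda(f)/A_\Lambda\}$, and let $\mathbf b$ be the resulting labels. Then $F_s(f)=EG_s(\mathbf b)$. By Lemma 5, with probability at least $1-1/n$, all coordinates satisfy $|A_\Lambda v_\Lambda-\Lambda(f)|\le\tau$. On this event, the assembled function differs from $f'$ by at most
$$d(l_*+1)\tau+\rho/4<\rho/2,$$
so $\mathrm{cl}(\mathbf b)=\mathrm{cl}_0(f')$ by (2). Lemma 6 now gives the bias bound.

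*Second moment in one cell.* The polynomials attached to $\Lambda$ have degree at most $D_\Lambda\le C(1+A_\Lambda/\tau)\log n$. By (3), (4) and (A.3),
$$S_j:=\sum_b|q_{jb}(f+z)|\le\prod_\Lambda\min\big\{e^{2|\Lambda(z)|/A_\Lambda},\ 2+2|\Lambda(z)|/A_\Lambda\big\}^{D_\Lambda}.\tag{A.7}$$
Write the right side as $S_j'S_j''$, where $S_j'$ collects the $d$ coordinates at level $0$.

By (A.6) and $r>2$, the sum of the $D_\Lambda$ at the higher levels is at most
$$D''=C\log n\sum_{l=1}^{l_*}2^l\Big\{1+\frac{(2^lk)^{1-r}}{\tau}\Big\}\le C(\log n)^2(1+k^{1-r}/\rho).$$
By (3), $|\Lambda(z)|/A_\Lambda\le n^C\|z\|_2$ at every level. Also $\|z\|_2^2$ is distributed as $\sigma^2\chi^2_{2n}$, and $E(\chi^2_{2n})^i\le(2n+2i)^i$. As $D''\le n^C$, the second bound in (A.7) gives
$$\log E(S_j'')^4\le C(1+D'')\log n\le C(\log n)^3(1+k^{1-r}/\rho).$$

At level $0$ we have $D_\Lambda\le C(\log n)^2/\rho$, so the same argument gives $\log E(S_j')^4\le C(\log n)^3/\rho$. Alternatively, by (3), the real and imaginary parts of $\Lambda(z)$ at this level are centred Gaussian with variance at most $Ck^3/n$. The first bound in (A.7), with Hölder's inequality over the $d$ coordinates, then gives
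$$\log E(S_j')^4\le C+C(\log n)^4k^3/(n\rho^2).$$
Taking the better of these two bounds and applying the Cauchy–Schwarz inequality, we obtain
$$(ES_j^2)^{1/2}\le Q:=\exp\{C(\log n)^4\Gamma\}.$$

*Combining the cells.* Insert the expansion of Lemma 6 into $F_s$. Because $\sum_bq_{jb}\equiv1$, the cells outside $J$ drop out of the term indexed by $J$. Hence
$$|F_s(f+z)|\le\sum_{|J|\le D}2^{|J|+1}\prod_{j\in J}S_j,\qquad D\le C\sqrt k\log n.$$
The $S_j$ are independent, since the cells contain disjoint sets of design points. Jensen's and Minkowski's inequalities give
$$\{EU_s(Y)^2\}^{1/2}\le\{E|F_s(f+z)|^2\}^{1/2}\le2\sum_{i\le D}\binom ki(2Q)^i\le2(1+2kQ)^D.$$
Taking logarithms completes the proof. ∎

## References

Aaronson, S., Grier, D., Schaeffer, L., 2019. A quantum query complexity trichotomy for regular languages. In: Proc. 60th IEEE Symposium on Foundations of Computer Science.

Baraud, Y., Huet, S., Laurent, B., 2005. Testing convex hypotheses on the mean of a Gaussian vector. Application to testing qualitative hypotheses on a regression function. Ann. Statist. 33, 214–257.

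Bogdanov, A., Ishai, Y., Viola, E., Williamson, C., 2016. Bounded indistinguishability and the complexity of recovering secrets. In: Advances in Cryptology, CRYPTO 2016.

Bun, M., Thaler, J., 2015. Dual lower bounds for approximate degree and Markov–Bernstein inequalities. Inform. and Comput. 243, 2–25.

Cai, T.T., Low, M.G., 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist. 39, 1012–1041.

Cai, T.T., Yuan, M., 2011. Optimal estimation of the mean function based on discretely sampled functional data: phase transition. Ann. Statist. 39, 2330–2355.

Carroll, R.J., Hall, P., 1988. Optimal rates of convergence for deconvolving a density. J. Amer. Statist. Assoc. 83, 1184–1186.

Davies, P.L., Kovac, A., Meise, M., 2009. Nonparametric regression, confidence regions and regularization. Ann. Statist. 37, 2597–2625.

De, A., O'Donnell, R., Servedio, R.A., 2017. Sharp bounds for population recovery. arXiv:1703.01474.

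DeVore, R.A., Lorentz, G.G., 1993. Constructive Approximation. Springer, Berlin.

Dümbgen, L., Spokoiny, V.G., 2001. Multiscale testing of qualitative hypotheses. Ann. Statist. 29, 124–152.

Dvir, Z., Rao, A., Wigderson, A., Yehudayoff, A., 2012. Restriction access. In: Innovations in Theoretical Computer Science, pp. 19–33.

Gao, Z., Tang, Y., Wang, H.J., Wu, G.K., Lin, J., 2020. Automatic identification of curve shapes with applications to ultrasonic vocalization. Comput. Statist. Data Anal. 148, 106956.

Lee, J., Kennedy, E.H., 2026. Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

Lepski, O., Nemirovski, A., Spokoiny, V., 1999. On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields 113, 221–253.

Nisan, N., Szegedy, M., 1994. On the degree of Boolean functions as real polynomials. Comput. Complexity 4, 301–313.

Polyanskiy, Y., Suresh, A.T., Wu, Y., 2017. Sample complexity of population recovery. arXiv:1702.05574.

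Sherstov, A.A., 2013. Approximating the AND-OR tree. Theory Comput. 9, 653–663.

Sherstov, A.A., 2020. Algorithmic polynomials. SIAM J. Comput. 49, 1173–1231.

Stefanski, L.A., 1989. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. Comm. Statist. Theory Methods 18, 4335–4358.

Vinayak, R.K., Kong, W., Valiant, G., Kakade, S., 2019. Maximum likelihood estimation for learning populations of parameters. In: Proc. 36th International Conference on Machine Learning.

Wu, Y., Yang, P., 2019. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Ann. Statist. 47, 857–883.
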